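# Optimal Use of Conditional Simulation in Stochastic Approximation for Maximum Likelihood Estimation with Incomplete Data

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gu and Li (1998) gave a central limit theorem for a stochastic approximation (SA) algorithm that computes the maximum likelihood estimate (MLE) by simulating the missing data. We show that its limiting covariance can often be lowered, and we determine by how much. We consider all procedures that draw exactly from the conditional distributions of the missing data, at adaptively chosen units and parameter values, and evaluate the complete data likelihood at the draws. The data are fixed and the number of draws tends to infinity. The model is assumed smooth, with a well-separated nondegenerate maximum, local moment bounds and nonsingular missing information. We identify all covariance matrices that these procedures can attain locally uniformly, and we construct an SA algorithm that reaches the optimal ones. One version has, in every direction, at most $\lambda^*$ times the asymptotic variance of Gu and Li, where $\lambda^*\le1$ is the smallest attainable factor. We give a necessary and sufficient condition for $\lambda^*<1$. It holds for the Motorette data, and in mixture models $\lambda^*$ can be arbitrarily small.

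AMS subject classification: Primary 62L20; secondary 62F10, 62K05, 65C05.

Keywords: Incomplete data, Local minimax bound, Maximum likelihood, Optimal design, Stochastic approximation.

## 1 Introduction.

When the E-step of the EM algorithm has no closed form, the MLE is commonly computed by simulating the missing data from their conditional distribution. This is done in the Monte Carlo EM algorithm of Wei and Tanner (1990), in Monte Carlo likelihood methods (Geyer and Thompson, 1992), and in the SA algorithm of Gu and Li (1998). The main theorem of Gu and Li states that after $k$ iterations with $m$ simulations each, the error is approximately normal with covariance $\mathcal I^{-1}\Sigma\mathcal I^{-1}/(km)$. Here $\mathcal I$ is the observed information and $\Sigma$ is the missing information.

Later work has widened and refined this result. Gu and Kong (1998) and Fort (2015) allow Markov chain sampling. Delyon, Lavielle and Moulines (1999) treat the SAEM algorithm. Kong and Srikant (2026) and Cai, Qin and Zhang (2026) give rates of normal approximation for SA with Markovian noise. None of these lowers the covariance, which is the one reached by the averaging method of Polyak and Juditsky (1992). Cutler, Díaz and Drusvyatskiy (2022) prove that a covariance of this form is locally minimax when the sampling law depends on the parameter and likelihood ratios between the laws are not available.

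Importance sampling can lower the variance. Adaptive versions are studied by Miasojedow *et al.* (2014), Delyon and Portier (2018), He *et al.* (2021) and Aolaritei *et al.* (2025). They work with proposals whose normalized densities, or likelihood ratios to the target, can be evaluated. In our problem the normalizing constant of a conditional distribution is the very likelihood that we cannot compute. Samples from several distributions with unknown constants can be pooled efficiently by the methods of Vardi (1985), Gill, Vardi and Wellner (1988), Kong *et al.* (2003) and Tan (2004), for a given choice of distributions. Predescu *et al.* (2021) and Papaspiliopoulos, Stumpf-Fétizon and Weare (2026) adapt the allocation of samples when estimating normalizing constants.

In this paper we find the best accuracy with which the MLE can be computed from exact conditional draws, and an SA algorithm that achieves it. The algorithm keeps simulating at parameter values away from the MLE, where the conditional score is more variable, and reweights the draws. Under Assumptions 1–3 below, its asymptotic covariance is at most $\lambda^*$ times that of Gu and Li, with every draw counted. A matching lower bound covers every adaptive way of choosing and using the draws. To our knowledge neither the bound nor its attainment was known for this problem.

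Section 2 sets out the model and the class of procedures. Section 3 contains the algorithm and its central limit theorem. Section 4 gives the lower bound, the condition for a strict gain, and the Motorette example. Section 5 evaluates the gain in two further models, and Section 6 discusses the scope of the results.

## 2 Algorithms Based on Conditional Simulation

Suppose the data consist of $n$ independent incomplete units. Taking $n=1$ treats the whole data set as one unit. Let $\mathcal X_i$ be the set of possible completions of unit $i$, and let $\nu$ be a $\sigma$-finite measure on the disjoint union $\mathcal X$ of these sets. The complete data likelihood is $f(x|\psi)$, where $\psi$ ranges over an open set $\Psi\subset\mathcal R^d$. Put
$$L_i(\psi)=\int_{\mathcal X_i}f(x|\psi)\,d\nu,\qquad l(\psi)=\sum_{i=1}^n\log L_i(\psi),$$
and let $\psi_0$ maximize $l$. The likelihood of any fully observed units is absorbed into $f$ on $\mathcal X_1$.

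A *site* is a pair $a=(i,\phi)$ with $\phi\in\Psi$. Its conditional density $p_a$ equals $f(\cdot|\phi)/L_i(\phi)$ on $\mathcal X_i$ and zero elsewhere. We write $P_a$ and $E_a$ for the law and the expectation. A *draw* is one observation from one $P_a$. With $S=\nabla_\psi\log f$, the identities of Fisher and Louis (1982) are
$$\nabla\log L_i(\psi)=E_{(i,\psi)}S,\qquad \nabla^2\log L_i(\psi)=E_{(i,\psi)}\nabla S+\mathrm{Cov}_{(i,\psi)}S.\tag{1}$$
On $\mathcal X_i$ let $s_\psi=S(\cdot,\psi)-\nabla\log L_i(\psi)$. Write $\mu_\psi=\sum_iP_{(i,\psi)}$, $s=s_{\psi_0}$, $\mu=\mu_{\psi_0}$ and $z^{\otimes2}=zz^T$. Then $\mathcal I=-\nabla^2l(\psi_0)$ and $\Sigma=\int s^{\otimes2}d\mu$.

An iteration of the algorithm of Gu and Li makes $m$ draws for each unit at the current estimate. In terms of the total number $N=nmk$ of draws, their Theorem 1 reads
$$N^{1/2}(\psi_k-\psi_0)\Rightarrow N(0,\Gamma_0),\qquad \Gamma_0=n\,\mathcal I^{-1}\Sigma\,\mathcal I^{-1}.\tag{2}$$

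This algorithm, like Monte Carlo EM, Monte Carlo Newton-Raphson and SAEM, learns about $\nu$ only through its draws. We therefore follow Kong *et al.* (2003) and regard $f$ as known and $\nu$ as unknown. A *procedure* makes $N$ draws, each at a site chosen from the earlier draws and possibly from auxiliary random numbers, and then reports an estimate $\hat\psi_N$.

To compare procedures, let $\mathcal N_N(R)$ be the set of measures $\nu'=(1+\gamma)\nu$ with $\sup|\gamma|\le RN^{-1/2}$. Let $\psi_0(\nu')$ be the MLE when $\nu'$ replaces $\nu$. Asking for accuracy throughout $\mathcal N_N(R)$ excludes procedures that simply guess $\psi_0$.

## 3 Stochastic Approximation with a Simulation Design

### 3.1 Designs and Motivation of the Algorithm

A *design* $\xi$ gives positive weights $\xi_a$, summing to one, to finitely many sites. It is *anchored at $\psi$* if these include the $n$ *anchors* $(i,\psi)$. The letter $o$ denotes the anchor of the unit under discussion. The anchors keep the importance weights bounded, as in the defensive mixtures of Hesterberg (1995).

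For such a design define, on each $\mathcal X_i$,
$$\bar p=\sum_a\xi_ap_a,\qquad r_a=\frac{\xi_ap_a}{\bar p},\qquad v=\frac{s_\psi r_o}{\xi_o},\qquad h_a=v+\sum_bc_br_b-c_a.\tag{3}$$
The vectors $c_a$ are zero at the anchors, and at the other sites they solve
$$c_a=E_av+\sum_bc_bE_ar_b.\tag{4}$$
The solution is unique, because the matrix $T=(E_ar_b)$ indexed by the non-anchors is nonnegative with row sums $1-E_ar_o<1$. Whatever the $c_a$ are,
$$\sum_a\xi_ap_ah_a=s_\psi p_o\quad\text{on }\mathcal X_i.\tag{5}$$

Equation (4) says that $E_ah_a=0$ at the non-anchors. Integrating (5) gives the same at the anchors. Because of this centering, errors in the normalizing constants have only a second-order effect. For a fixed design, $h_a$ is essentially the influence function of the pooled estimator of Vardi (1985) and Kong *et al.* (2003). Its covariance, on the scale of the parameter, is
$$\Gamma_\psi(\xi)=\mathcal I^{-1}\Big\{\sum_a\xi_aE_ah_a^{\otimes2}\Big\}\mathcal I^{-1}.\tag{6}$$
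The uniform design $\xi^0$ on the anchors has $\Gamma_{\psi_0}(\xi^0)=\Gamma_0$.

Let $\mathcal G$ be the closure of the set of symmetric matrices $\Gamma$ such that $\Gamma\succeq\Gamma_{\psi_0}(\xi)$ for some design anchored at $\psi_0$. This set has a dual description. For $g:\mathcal X\to\mathcal R^d$ let
$$\mathrm{var}_a\,g=\tfrac12\iint|g(x)-g(x')|^2\,dP_a(x)\,dP_a(x')\in[0,\infty].$$
For a matrix $W\succeq0$ put $\sigma=W^{1/2}\mathcal I^{-1}s$ and
$$F(g)=2\int\sigma^Tg\,d\mu-\sup_a\mathrm{var}_a\,g,\qquad V(W)=\sup_{g\text{ bounded}}F(g),\tag{7}$$
where $a$ ranges over all sites.

**Proposition 1** *Under Assumptions 1–3 below, the following hold.*

*(i) $\mathcal G$ is convex, and $\inf_{\Gamma\in\mathcal G}\mathrm{tr}(W\Gamma)=V(W)$. A symmetric $\Gamma$ lies in $\mathcal G$ if and only if $\mathrm{tr}(W\Gamma)\ge V(W)$ for all $W\succeq0$.*

*(ii) $F$ attains its maximum over $L^2(\mu)$, and the maximum is $V(W)$.*

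*(iii) $V(W)\ge(\int|\sigma|\,d\mu)^2$. Hence every member of $\mathcal G$ is positive definite.*

The best factor by which (2) can be improved in all directions at once will turn out to be
$$\lambda^*=\min\{\lambda:\lambda\Gamma_0\in\mathcal G\}=\max_{W\succeq0,\,W\ne0}\frac{V(W)}{\mathrm{tr}(W\Gamma_0)}\in(0,1].\tag{8}$$
The maximum exists because $V$, an infimum of linear functions, is upper semicontinuous and positively homogeneous.

### 3.2 The Algorithm and Its Central Limit Theorem

The user chooses a *criterion*. This is a continuous function $\Phi(\Gamma,\Gamma')$ of $\Gamma\succeq0$ and $\Gamma'\succ0$. It must be convex and nondecreasing in $\Gamma$, and tend to infinity with $|\Gamma|$, locally uniformly in $\Gamma'$. The main examples are
$$\Phi_E=\lambda_{\max}(\Gamma'^{-1}\Gamma),\qquad \Phi_W=\mathrm{tr}(W\Gamma)\quad(W\succ0).$$

Fix a dense sequence $\phi_1,\phi_2,\ldots$ in $\Psi$. The algorithm runs in stages $t=2,3,\ldots$. Let $J_t=\lceil t^{1/2}\rceil$ and $m_t=\lceil2^{3t/4}\rceil$, and let $\hat E_a$ denote an average over $m_t$ draws from $P_a$.

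For two sites $a,b$ of one unit, with complete data likelihoods $f_a,f_b$, put $\alpha_{ab}=E_a\{f_b/(f_a+f_b)\}$. The ratio of the normalizing constant at $a$ to that at $b$ is $\alpha_{ba}/\alpha_{ab}$ (Bennett, 1976). Let $\hat\alpha_{ab}$ be the corresponding average. Call the two sites *linked* if $\hat\alpha_{ab}$ and $\hat\alpha_{ba}$ are both at least $1/t$.

**The SA Algorithm with a Simulation Design (stage $t$):**

a) Sample the sites $(i,\phi_j)$, $j\le J_t$. Among those $\phi_j$ for which $(i,\phi_j)$ is linked to $(i,\phi_1)$ for all $i$, select the one with the largest estimate of $l(\phi_j)-l(\phi_1)$.

b) From this point take $t$ steps $\psi\leftarrow\psi+B^{-1}\sum_i\hat S_i$, with new samples at each step. Here $\hat S_i=\hat E_{(i,\psi)}S$, and $B$ is the estimate of $-\nabla^2l(\psi)$ obtained by using $\hat E$ in (1). Replace $B$ by the identity if it is not positive definite, and skip any move that leaves $\Psi$. Call the result $\tilde\psi$.

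c) Take new samples at the anchors $(i,\tilde\psi)$ and at the sites $(i,\phi_j)$, $j\le J_t$. Recompute $\hat S_i$ and $B$ at $\tilde\psi$. A *candidate* is a design on these sites, anchored at $\tilde\psi$, whose weights are multiples of $1/(nt)$ and whose other sites are linked to their anchors. For each candidate compute $\hat h_a$ and $\hat\Gamma(\xi)$ from (3), (4) and (6), with the substitutions
$$p_a\to f_a\hat\alpha_{ao}/\hat\alpha_{oa},\qquad s_\psi\to S(\cdot,\tilde\psi)-\hat S_i,\qquad E_a\to\hat E_a,\qquad\mathcal I\to B.$$
Let $\xi_t$ be a candidate that minimizes $\Phi(\hat\Gamma(\xi),\hat\Gamma(\xi^0)+t^{-1}I)$.

d) Repeat the following $2^t$ times. Choose a site $A$ from $\xi_t$, draw $X$ from $P_A$, and set
$$\psi_{k+1}=\psi_k+\frac{B^{-1}}{k}\Big\{\sum_i\hat S_i+\hat h_A(X)-B(\psi_k-\tilde\psi)\Big\}.\tag{9}$$
The counter $k$ starts at 1 and runs on from one stage to the next.

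Let $\hat\psi_N$ be the current iterate after $N$ draws, including those of steps a)–c). Let $\Gamma_N$ be the average of $\hat\Gamma(\xi_t)$ over the iterations (9) completed by then.

**Remark 1.** The braces in (9) contain an estimate of $\nabla l(\psi_k)$, linearized about $\tilde\psi$. Steps a)–c), which we call the *pilot*, use $O(t2^{3t/4})$ draws, a vanishing fraction of the total. The search in step c) takes $o(2^t)$ operations. An iteration of (9) evaluates $f$ at $O((\log N)^{1/2})$ parameter values.

We make the following assumptions.

**Assumption 1.** The function $f(x|\psi)$ is positive and twice continuously differentiable in $\psi$. Each $L_i$ is positive, finite and continuous on $\Psi$.

**Assumption 2.** The maximum is well separated: $l(\psi)\to l(\psi_0)$ implies $\psi\to\psi_0$. The Hessian of $l$ is Lipschitz on a neighborhood $U$ of $\psi_0$, and $\mathcal I\succ0$.

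**Assumption 3.** The moments $E_{(i,\psi)}(|S|^4+|\nabla S|^2)$ are bounded for $\psi\in U$, and $\Sigma\succ0$.

**Theorem 1** *Under Assumptions 1–3, let $\mathcal M$ be the set of minimizers of $\Phi(\cdot,\Gamma_0)$ over $\mathcal G$. Then*
$$N^{1/2}\Gamma_N^{-1/2}(\hat\psi_N-\psi_0)\Rightarrow N(0,I),\qquad \mathrm{dist}(\Gamma_N,\mathcal M)\to0\ \text{ in probability}.\tag{10}$$
*In particular, with the criterion $\Phi_E$,*
$$\lambda_{\max}(\Gamma_0^{-1}\Gamma_N)\to\lambda^*\quad\text{in probability},$$
*and with $\Phi_W$, $\mathrm{tr}(W\Gamma_N)\to V(W)$ in probability. For fixed $R$, these conclusions persist under any sequence $\nu_N\in\mathcal N_N(R)$, with the same $\mathcal M$ and with centering at $\psi_0(\nu_N)$.*

If $\mathcal M$ is a single matrix, it is the limiting covariance of $N^{1/2}(\hat\psi_N-\psi_0)$. For $d=1$, both $\Phi_E$ and $\Phi_W$ give the limit $N(0,\lambda^*\Gamma_0)$. All proofs are in the appendix.

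**Remark 2.** Gu and Li assume that $|\nabla S|$ is bounded by some $C$. With $n=1$ and $\Psi=\mathcal R^d$ this implies our moment condition, since $f(x|\psi\pm e_j)\ge f(x|\psi)\exp(\pm S_j-C/2)$ gives $S$ locally bounded exponential moments. We need no global bound on the Hessian of $l$ and no hypothesis on the gain matrices, and $l$ may have other local maxima. We add two conditions to theirs: the unique maximum is well separated, and $\Sigma$ is nonsingular.

## 4 On the Number of Draws

### 4.1 A lower bound

For $W\succeq0$ write $|z|_W^2=z^TWz$. The local risk of a procedure is
$$\rho_N(W,R)=\sup_{\nu'\in\mathcal N_N(R)}E_{\nu'}\min\{R,\ N|\hat\psi_N-\psi_0(\nu')|_W^2\}.$$
Call a symmetric matrix $\Gamma$ *attainable* if some procedure has $\limsup_N\rho_N(W,R)\le\mathrm{tr}(W\Gamma)$ for all $W\succeq0$ and all $R$. In this definition and in part (i) below, a procedure may know $\nu$, though not $\nu'$.

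**Theorem 2** *Under Assumptions 1–3, the following hold.*

*(i) Every procedure satisfies $\sup_R\liminf_N\rho_N(W,R)\ge V(W)$ for all $W\succeq0$. For $W\succ0$, the algorithm of Section 3 with criterion $\Phi_W$ gives equality.*

*(ii) The attainable matrices are exactly the members of $\mathcal G$.*

*(iii) The algorithm with criterion $\Phi_E$ attains $\lambda^*\Gamma_0$, and no procedure attains $\lambda\Gamma_0$ with $\lambda<\lambda^*$.*

Asymptotically, then, $\lambda^*N$ draws do at least as well, for every linear function of the parameter, as $N$ draws in (2). Proposition 1(iii) shows that no procedure improves the rate $N^{-1/2}$. For $n=1$, the bound in that proposition is the variance of the ideal importance sampler found by Miasojedow *et al.* (2014).

### 4.2 When there is a gain

The next result is an equivalence theorem of the kind introduced into optimal design by Kiefer and Wolfowitz (1960).

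**Theorem 3** *Under Assumptions 1–3, $V(W)=\mathrm{tr}(W\Gamma_0)$ if and only if*
$$\mathrm{var}_a\,\sigma\le\frac1n\int|\sigma|^2d\mu\quad\text{for every site }a.\tag{11}$$
*Consequently $\lambda^*<1$ if and only if (11) fails for every nonzero $W\succeq0$. Condition (11) requires that $\mathrm{var}_{(i,\psi_0)}\sigma$ be the same for all $i$, and that $E_{(i,\psi_0)}(|\sigma|^2s)=0$ for all $i$.*

The first requirement reflects the familiar gain from unequal allocation (Neyman, 1934). The second can fail even for $n=1$. For a scalar parameter, any skewness of the conditional score makes (2) suboptimal. On the other hand, let $n=1$ and let the conditional distribution be normal, with fixed covariance and with mean affine in $\psi$. Then $\mathrm{var}_a\sigma$ is constant, so (2) is optimal for every $W$.

### 4.3 Example: the Motorette data

Gu and Li illustrate their algorithm on the data of Schmee and Hahn (1979). The log failure times are normal with mean $\beta_0+\beta_1w_i$ and standard deviation $\tau$, and some are right censored. The incomplete units are the censored ones.

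The uncensored observations are not collinear. The log-likelihood is therefore strictly concave in $(\beta_0/\tau,\beta_1/\tau,1/\tau)$, with negative definite Hessian, and tends to $-\infty$ at the boundary. Censoring occurs at more than one value of $w_i$, so $\Sigma\succ0$. Assumptions 1–3 follow.

For any nonzero $W\succeq0$, the function $\sigma$ is a nonconstant polynomial in the missing log failure time of some unit. Under the truncated normal law of that unit, the variance of this polynomial tends to infinity with $\tau$. Hence (11) fails and $\lambda^*<1$. For these data the asymptotic variance in (2) is strictly reduced for every nonzero linear combination of the three parameters simultaneously.

## 5 Application to Mixture and Lifetime Models.

In both models $d=1$, and we take $W=\mathcal I^2$, so that $\sigma=s$.

### 5.1 An Unknown Mixing Proportion.

Each unit comes from one of two fully specified models, which may contain further latent variables. Let $z\in\{0,1\}$ be the missing label and $\psi$ the log odds of $z=1$. Then $f=e^{\psi z}/(1+e^\psi)$, and all other factors belong to $\nu$. Suppose Assumptions 1–3 hold and $q_i=P_{(i,\psi_0)}(z=1)\in(0,1)$. Then
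$$\lambda^*=\frac4n\sum_{i=1}^nq_i(1-q_i).$$

To see this, put $\eta=\sum_iq_i(1-q_i)$. Since $s=z-q_i$, we have $\mathrm{tr}(W\Gamma_0)=n\eta$, and Proposition 1(iii) gives $V(W)\ge4\eta^2$.

For the reverse inequality, let $\Delta_i$ be the difference between the means of $g$ given $z=1$ and given $z=0$ in unit $i$. It does not depend on $\psi$. We have $\int sg\,d\mu=\sum_iq_i(1-q_i)\Delta_i$. At the site of unit $i$ where the two labels are equally likely, $\mathrm{var}_ag\ge\Delta_i^2/4$. With $\Delta=\max_i|\Delta_i|$, this gives $F(g)\le2\eta\Delta-\Delta^2/4\le4\eta^2$.

For instance, let the likelihood ratio of the two models be $\epsilon\in(0,1)$ for half of the units and $1/\epsilon$ for the others. The assumptions hold with $\psi_0=0$, and $\lambda^*=4\epsilon/(1+\epsilon)^2$. This tends to zero with $\epsilon$. All units have the same conditional variance here, so the whole gain comes from simulating away from the MLE.

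### 5.2 Censored Exponential Lifetimes.

Suppose there are $n$ censored lifetimes and at least one observed failure. Let $\psi$ be the failure rate, and choose the time scale so that $\psi_0=1$. If $x$ is the residual lifetime, then $s=1-x$ and $\mathrm{tr}(W\Gamma_0)=n^2$. For every $n$,
$$6/\pi^2\le\lambda^*\le20/27.$$

For the lower bound take $g=-(6n/\pi^2)\log x$ in Proposition 1(ii). The variance of $\log x$ is $\pi^2/6$ at every site, and $\mathrm{Cov}(x,\log x)=1$ at $\psi_0$.

For the upper bound let $a=(i,1/2)$. Then $\int s^2p_o^2/p_a\,d\nu=20/27$. The Cauchy-Schwarz inequality gives $E_o(sg)\le\{(20/27)\,\mathrm{var}_ag\}^{1/2}$, so $F(g)\le20n^2/27$. The asymptotic saving is thus between 25 and 40 percent of the draws.

## 6 Discussion

Simulating each unit equally often at the current estimate is optimal only under condition (11). When the condition fails, a better design can be learned during the run at no first-order cost.

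Our results, like the theorem of Gu and Li, concern exact draws and a fixed data set. We have not treated Markov chain samplers or a growing $n$, and we charge the same cost for a draw at every site. The lower bound does not cover methods that use the form of $\nu$, such as quadrature, quasi-Monte Carlo or analytic control variates. The tuning sequences were chosen to make the proof simple, and we make no claim about performance at moderate $N$.

## Appendix: Proofs

We take $U$ to be a closed ball centered at $\psi_0$. The truncation $g^M$ is the projection of $g$ onto the ball of radius $M$. Since projection is 1-Lipschitz, $\mathrm{var}_ag^M\le\mathrm{var}_ag$ at every site.

### A.1 Two lemmas

**Lemma 1** *(i) On $U$, the map $\psi\mapsto p_{(i,\psi)}$ into $L^1(\nu)$ is twice continuously differentiable, with gradient $s_\psi p_{(i,\psi)}$. The identities (1) hold, and $s_\psi^{\otimes2}p_{(i,\psi)}$ is $L^1$-continuous.*

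*(ii) If $\epsilon=\sup|\gamma|$ is small, the MLE under $\nu'=(1+\gamma)\nu$ exists, is unique, and satisfies*
$$\psi_0(\nu')=\psi_0+\mathcal I^{-1}\int s\gamma\,d\mu+O(\epsilon^2).\tag{12}$$

*(iii) For a fixed number of sites in each unit, $\Gamma_\psi(\xi)$ is jointly continuous in $\psi\in U$, the positions of the non-anchors, and the positive weights.*

*Proof.* (i) By Assumption 1 and Scheffé's lemma, $p_{(i,\psi)}$ is continuous in $\psi\in\Psi$, both pointwise and in $L^1$. Let $H(x,\psi)$ be continuous in $\psi$, with $E_{(i,\psi)}|H|^2$ bounded on $U$. Truncating $H$ at $M$ changes $Hp_{(i,\psi)}$ by $O(1/M)$ in $L^1$. The truncated product is $L^1$-continuous by dominated convergence, so $Hp_{(i,\psi)}$ is too.

Apply this to $S$, $S^{\otimes2}$ and $\nabla S$. It follows that $\nabla f$ and $\nabla^2f$ are $L^1$-continuous. Integration along segments shows that they are the $L^1$ derivatives of $f$, and the assertions follow.

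(ii) The change in the log-likelihood is $\sum_i\log(1+E_{(i,\psi)}\gamma)$, which is $O(\epsilon)$ uniformly on $\Psi$. By (i), its first two derivatives are $O(\epsilon)$ on $U$, and its gradient at $\psi_0$ is $\int s\gamma\,d\mu+O(\epsilon^2)$. By Assumption 2, the new maximum is attained inside a small ball on which the new log-likelihood is strongly concave. The maximizer is therefore unique and within $O(\epsilon)$ of $\psi_0$. Expanding the likelihood equation gives (12).

(iii) We have $\xi_ap_av=r_as_\psi p_o$ and $\bar p\,v^{\otimes2}=s_\psi^{\otimes2}p_or_o/\xi_o$. So each integral needed in (4) and (6) pairs an $L^1$-continuous function with a bounded, pointwise continuous one. Such integrals are continuous, and so is $(I-T)^{-1}$. ∎

**Lemma 2** *Let $\xi$ be anchored at $\psi\in U$, let $W\succeq0$, and put $Q=W^{1/2}\mathcal I^{-1}$. Then*
$$\mathrm{tr}\{W\Gamma_\psi(\xi)\}=\sup_{g\text{ bounded}}\Big\{2\int(Qs_\psi)^Tg\,d\mu_\psi-\sum_a\xi_a\mathrm{var}_ag\Big\}.\tag{13}$$

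*Proof.* By (5) and $E_ah_a=0$, the expression in braces equals
$$\mathrm{tr}\{W\Gamma_\psi(\xi)\}-\sum_a\xi_aE_a|Qh_a-(g-E_ag)|^2.$$
The last sum tends to zero along the truncations of $Q(v+\sum_bc_br_b)$. ∎

### A.2 Proof of Proposition 1

By (13) with $W$ of rank one, $u^T\Gamma_{\psi_0}(\xi)u$ is convex in $\xi$ for every $u$. Hence $\mathcal G$ is convex. Let $\bar V=\inf_{\mathcal G}\mathrm{tr}(W\Gamma)$. Then (13) gives $V(W)\le\bar V$.

Put $F_a(g)=2\int\sigma^Tg\,d\mu-\mathrm{var}_ag$. Fix $z<\bar V$ and a finite set $D$ of sites. We claim that some bounded $g$ has $F_a(g)\ge z$ for all $a\in D$.

Consider the set of $y\in\mathcal R^D$ that are dominated coordinatewise by $(F_a(g))_{a\in D}$ for some bounded $g$. It is convex, because each $F_a$ is concave. If the claim fails, this set omits $(z,\ldots,z)$. Separation then gives a probability vector $\xi$ on $D$ with $\sum_a\xi_aF_a(g)\le z$ for all bounded $g$. The design $\xi'=(1-\epsilon)\xi+\epsilon\xi^0$ is anchored at $\psi_0$. Dropping the $\xi^0$ part of the variance in (13) and rescaling $g$, we get $\mathrm{tr}\{W\Gamma_{\psi_0}(\xi')\}\le z/(1-\epsilon)$. For small $\epsilon$ this contradicts $z<\bar V$, and the claim follows.

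Let $L_0^2$ consist of the functions in $L^2(\mu)$ that have mean zero on each unit. Centering $g$ on each unit does not change $F_a(g)$. The sets $\{g\in L_0^2:F_a(g)\ge z\}$ are convex. They are closed by Fatou's lemma, since $P_a\ll\mu$, and so they are weakly closed. Their intersection over the anchors is bounded, because on it $2\int\sigma^Tg\,d\mu-n^{-1}\int|g|^2d\mu\ge z$.

By the claim and weak compactness, these sets have a common point $g^*$ as $a$ ranges over all sites and $z$ over $(-\infty,\bar V)$. Thus $F(g^*)\ge\bar V$. For any $g\in L^2(\mu)$, truncation gives $F(g)\le\liminf_MF(g^M)\le V(W)$. This proves (ii) and $V(W)=\bar V$.

A symmetric matrix outside $\mathcal G$ is strictly separated from it by a functional $\mathrm{tr}(W\,\cdot)$. Since $\mathcal G$ is stable under addition of positive semidefinite matrices, $W\succeq0$. This completes (i).

For (iii), take $g=b\,\sigma/|\sigma|$ with $b=\int|\sigma|\,d\mu$, and $g=0$ where $\sigma=0$. Then $F(g)\ge2b^2-b^2$. Positive definiteness follows on taking $W$ of rank one, since $\Sigma\succ0$. ∎

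### A.3 Proof of Theorem 1

The set $\mathcal M$ is nonempty, compact and convex, and its members are positive definite. We first analyze a single stage. Put $\delta=2^{-t/3}$, and write $O_*(x)$ for a quantity bounded by $t^Cx$ for large $t$, where $C$ is a constant. Let
$$Y=\tilde\psi+B^{-1}\Big\{\sum_i\hat S_i+\hat h_A(X)\Big\},$$
and let $E_t$ denote expectation over $(A,X)$ under $\nu$, given the pilot of stage $t$.

**Lemma 3** *There are events $G_t$, determined by the pilot of stage $t$, with $\sum_tP(G_t^c)<\infty$. Uniformly on $G_t$, as $t\to\infty$:*

*(a) $E_tY-\psi_0=O_*(\delta^2)$ and $E_t|Y-\psi_0|^4=O_*(1)$;*

*(b) $E_t(Y-\psi_0)^{\otimes2}=\hat\Gamma(\xi_t)+o(1)$ and $\mathrm{dist}(\hat\Gamma(\xi_t),\mathcal M)=o(1)$;*

*(c) $E_t[(Y-\psi_0)\{g(X)-E_Ag\}]=\mathcal I^{-1}\int sg\,d\mu+o(1)$, uniformly over real $g$ with $|g|\le1$.*

*Proof. Step 1: the event $G_t$.* Suppose $\tilde\psi\in U$. Call a design *tame* if it meets the conditions for a candidate, with linkage replaced by $\alpha_{ao},\alpha_{oa}\ge1/(2t)$. There are at most $(nt+1)^{n(J_t+1)}=2^{o(t)}$ tame designs. They are determined before the samples of step c) are taken.

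For a tame design, the Cauchy-Schwarz inequality and $f_af_o/(f_a+f_o)\le\frac12(f_af_o)^{1/2}$ give
$$E_ar_o=\xi_o\int\frac{p_ap_o}{\bar p}\,d\nu\ge\xi_o\Big(\int\sqrt{p_ap_o}\,d\nu\Big)^2\ge4\xi_o\alpha_{ao}\alpha_{oa}\ge\frac1{nt^3}.$$
Hence $\|(I-T)^{-1}\|_\infty\le nt^3$. Moreover $\xi_aE_a|v|^4\le\xi_o^{-3}E_o|s_{\tilde\psi}|^4$. Therefore $E_a|v|^4$, $c_a$ and $E_a|h_a|^4$ are all $O_*(1)$.

Let $G_t$ be the event that each of the following averages is within $\delta$ of its expectation:

- every $\hat\alpha$ used in the stage;
- the averages of $S$, $S^{\otimes2}$ and $\nabla S$ used at parameter values in $U$;
- if $\tilde\psi\in U$, the step c) averages $\hat E_a$ of $r_b$, $v$, $|v|^2$ and $h_a^{\otimes2}$, for every tame design.

There are $2^{o(t)}$ such averages. Given the earlier draws, each has independent summands with second moment $O_*(1)$. By Chebyshev's inequality,
$$P(G_t^c)\le2^{o(t)}/(m_t\delta^2)\le2^{-t/12+o(t)}.$$
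From now on we work on $G_t$ with $t$ large.

*Step 2: the pilot estimate.* For linked sites, both true values of $\alpha$ are at least $1/(2t)$. The logarithm of the estimated ratio of normalizing constants therefore has error $O_*(\delta)$. Each fixed $\phi_j$ is eligible in step a) once $t$ is large, because its values of $\alpha$ are positive. By density and continuity, $l$ at the selected point tends to $l(\psi_0)$. By Assumption 2, the selected point tends to $\psi_0$.

At distance $e$ from $\psi_0$, with $e$ small, (1) gives $B=\mathcal I+O(e+\delta)$ and $\sum_i\hat S_i=-\mathcal I(\psi-\psi_0)+O(e^2+\delta)$. One move in step b) thus leaves a distance of at most $C(e^2+\delta)\le e/2+C\delta$. After $t$ moves, and with the new samples of step c),
$$\tilde\psi-\psi_0=O(\delta),\qquad B-\mathcal I=O(\delta),\qquad\hat S_i-\nabla\log L_i(\tilde\psi)=O(\delta).\tag{14}$$

*Step 3: the candidates.* Every candidate is tame. The substitute for $p_a$ in step c) is $L_i(\tilde\psi)\kappa_ap_a$, where $\kappa_a=1+O_*(\delta)$ and $\kappa_o=1$. So, pointwise in $x$,
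$$\hat r_b=r_b\{1+O_*(\delta)\},\qquad|\hat v-v|\le O_*(\delta)(1+|v|).$$
The coefficients of the system (4) are thus estimated with error $O_*(\delta)$. The bound on $(I-T)^{-1}$ gives $\hat c_a-c_a=O_*(\delta)$. Consequently, uniformly over candidates,
$$|\hat h_a-h_a|\le O_*(\delta)(1+|v|),\qquad E_a\hat h_a=O_*(\delta),\qquad\hat\Gamma(\xi)=\Gamma_{\tilde\psi}(\xi)+O_*(\delta).\tag{15}$$

The algebra behind (5) applies to the substituted quantities. It gives $\sum_a\xi_a\kappa_ap_a\hat h_a=(S-\hat S_i)p_o$ on $\mathcal X_i$. Integrating and summing over the units,
$$\sum_i\hat S_i+E_t\hat h_A(X)=\nabla l(\tilde\psi)+\sum_a\xi_a(1-\kappa_a)E_a\hat h_a=\nabla l(\tilde\psi)+O_*(\delta^2).$$
By (14), $\tilde\psi+B^{-1}\nabla l(\tilde\psi)=\psi_0+O(\delta^2)$. This proves the first part of (a).

By (14) and (15),
$$|Y-\psi_0-\mathcal I^{-1}h_A(X)|\le O_*(\delta)(1+|v(X)|).$$
This gives the second part of (a) and the first part of (b). By (5) and $E_ah_a=0$,
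$$E_t[h_A(X)\{g(X)-E_Ag\}]=\int s_{\tilde\psi}\,g\,d\mu_{\tilde\psi}.$$
Together with Lemma 1(i), this gives (c).

*Step 4: the selected design.* Take any sequence of outcomes in $G_t$. By (15) and Lemma 1(iii), $\hat\Gamma(\xi^0)+t^{-1}I\to\Gamma_0$.

Fix a design $\xi$ anchored at $\psi_0$ and $\epsilon>0$. Move its non-anchors to fixed nearby members of the dense sequence, move its anchors to $\tilde\psi$, and round its weights to multiples of $1/(nt)$. For large $t$ the result is a candidate, since the $\alpha$'s are positive and continuous. By Lemma 1(iii) and (15), the points can be chosen so that its $\hat\Gamma$ is eventually within $\epsilon$ of $\Gamma_{\psi_0}(\xi)$. As $\Phi$ is continuous and nondecreasing,
$$\limsup_t\Phi\big(\hat\Gamma(\xi_t),\hat\Gamma(\xi^0)+t^{-1}I\big)\le\min_{\Gamma\in\mathcal G}\Phi(\Gamma,\Gamma_0).$$
In particular $\hat\Gamma(\xi_t)$ is bounded.

For each $W\succeq0$ and each bounded $g$, (13), (15) and Lemma 1(i) give $\liminf_t\mathrm{tr}\{W\hat\Gamma(\xi_t)\}\ge F(g)$. By Proposition 1(i), every limit point of $\hat\Gamma(\xi_t)$ lies in $\mathcal G$, and hence in $\mathcal M$. The sequence of outcomes was arbitrary, so (b) holds uniformly. ∎

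We now prove the theorem under $\nu_N=(1+\gamma)\nu\in\mathcal N_N(R)$, which includes the case $\gamma=0$. Let $K$ be the number of iterations (9) completed within $N$ draws. It is nonrandom, and $K/N\to1$. Every stage begun by then has $2^t\le N+4$. Solving (9) gives
$$\hat\psi_N=\frac1K\sum_{k\le K}Y_k,$$
where $Y_k$ is the value of $Y$ at iteration $k$. No pilot uses the draws of step d). Given all the pilots, the $Y_k$ are therefore independent.

Under $\nu_N$, the law at site $a$ is $(1+\gamma_a)P_a$, where
$$\gamma_a=\frac{\gamma-E_a\gamma}{1+E_a\gamma}=\gamma-E_a\gamma+O(N^{-1}),\qquad E_a\gamma_a=0.$$
The likelihood ratio of the first $N$ draws has second moment at most $(1+C/N)^N$ under $\nu$. So events concerning these draws whose probability tends to zero under $\nu$ have the same property under $\nu_N$.

Call stage $t$ *good* if $G_t$ occurs and $t$ exceeds a fixed threshold beyond which Lemma 3 applies. Call the other stages *bad*. Under $\nu$ there are almost surely finitely many bad stages. The sum of $1+|Y_k-\psi_0|+|\hat\Gamma(\xi_t)|$ over iterations $k\le K$ in bad stages is thus $o_P(N^{1/2})$, under $\nu$ and hence under $\nu_N$. These stages may be discarded. Lemma 3(b) and the convexity of $\mathcal M$ now give $\mathrm{dist}(\Gamma_N,\mathcal M)\to0$ in probability.

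In a good stage, let $E_t'$ denote expectation under $\nu_N$ given the pilots. Then $E_t'(Y-\psi_0)=E_t[(Y-\psi_0)\{1+\gamma_A(X)\}]$. By Lemma 3 and (12),
$$|E_t'Y-\psi_0(\nu_N)|\le t^C2^{-2t/3}+\epsilon_tN^{-1/2}+CN^{-1},$$
where $\epsilon_t\to0$ is nonrandom. Stage $t$ has at most $2^t$ iterations, so these biases sum to $o(N^{1/2})$.

Since $\gamma_a=O(N^{-1/2})$, the conditional covariance of $Y$ under $\nu_N$ is $\hat\Gamma(\xi_t)+o(1)+O(N^{-1/2})$, where $o(1)$ refers to $t\to\infty$. Its fourth moment is at most a power of $\log N$. Lyapunov's central limit theorem therefore applies conditionally on the pilots, along any subsequence on which the bounded average covariance converges. It yields
$$d_{BL}\Big(\mathcal L\big[N^{1/2}\{\hat\psi_N-\psi_0(\nu_N)\}\,\big|\,\text{pilots}\big],\ N(0,\Gamma_N)\Big)\to0\quad\text{in probability},\tag{16}$$
where $d_{BL}$ is the bounded Lipschitz distance.

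The matrix $\Gamma_N$ is a function of the pilots, and it approaches a compact set of positive definite matrices. So (16) implies (10). Finally, the minimum over $\mathcal G$ is $\lambda^*$ for $\Phi_E$, by (8), and $V(W)$ for $\Phi_W$, by Proposition 1. ∎

### A.4 Proof of Theorem 2

The lower bound uses the van Trees argument (Gill and Levit, 1995). Fix a bounded $g:\mathcal X\to\mathcal R^d$ and $\epsilon>0$. Put $D=\int\sigma g^Td\mu$ and $q=\sup_a\mathrm{var}_ag$. By rescaling, choose a smooth, compactly supported density $\Pi$ on $\mathcal R^d$ with $\int|\nabla\Pi|^2/\Pi\le\epsilon$.

Let $\theta$ have density $\Pi$, and let $\nu_\theta=\exp(N^{-1/2}\theta^Tg)\,\nu$. By (12), uniformly on the support of $\Pi$,
$$\tau_N(\theta):=N^{1/2}W^{1/2}\{\psi_0(\nu_\theta)-\psi_0\}=D\theta+o(1).$$
Choose a fixed closed ball that contains all the $\tau_N(\theta)$ for large $N$. Let $Z$ be the projection of $N^{1/2}W^{1/2}(\hat\psi_N-\psi_0)$ onto it. For a large enough $R$, not depending on the procedure, and all large $N$, we have $\nu_\theta\in\mathcal N_N(R)$ and
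$$|Z-\tau_N(\theta)|^2\le\min\{R,\ N|\hat\psi_N-\psi_0(\nu_\theta)|_W^2\}.$$

Let $(A_j,X_j)$, $j\le N$, be the sites and draws, and let $\Lambda_\theta$ be their likelihood ratio with respect to $\nu$. The rule for choosing sites does not involve $\theta$. Hence
$$\nabla_\theta\log\Lambda_\theta=N^{-1/2}\sum_{j\le N}\{g(X_j)-E_{A_j,\theta}\,g\},$$
where $E_{a,\theta}$ is the expectation at site $a$ under $\nu_\theta$. Under $\nu_\theta$ this is a sum of martingale differences. The density of each perturbed site law with respect to $P_a$ is $1+o(1)$, uniformly. The sum therefore has mean zero and mean square at most $q+o(1)$, whatever sites are chosen.

Integration by parts in $\theta$ gives
$$E\big[(Z-D\theta)^T\nabla_\theta\log\{\Pi(\theta)\Lambda_\theta\}\big]=\mathrm{tr}\,D.$$
By the Cauchy-Schwarz inequality,
$$\liminf_N\rho_N(W,R)\ge\liminf_NE|Z-D\theta|^2\ge\frac{(\mathrm{tr}\,D)^2}{q+\epsilon}\ge2\,\mathrm{tr}\,D-q-\epsilon=F(g)-\epsilon.$$
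This proves the inequality in (i). By Proposition 1(i), every attainable matrix lies in $\mathcal G$.

For the converse, note that (16) holds along every sequence $\nu_N\in\mathcal N_N(R)$, and that $\min\{R,|z|_W^2\}$ is bounded and Lipschitz in $z$. The algorithm therefore satisfies
$$\limsup_N\rho_N(W,R)\le\max_{\Gamma\in\mathcal M}\mathrm{tr}(W\Gamma).$$
With $\Phi_W$ the right side is $V(W)$, which completes (i). Given $\Gamma_1\in\mathcal G$, use the criterion $\lambda_{\max}(\Gamma_1^{-1}\Gamma)$. Every member of $\mathcal M$ is then $\preceq\Gamma_1$, which completes (ii). With $\Phi_E$, every member of $\mathcal M$ is $\preceq\lambda^*\Gamma_0$. Together with (ii) and (8), this gives (iii). ∎

### A.5 Proof of Theorem 3

Put $V_0=\mathrm{tr}(W\Gamma_0)=n\int|\sigma|^2d\mu$. For $g\in L_0^2$, the supremum of $\mathrm{var}_ag$ is at least its average over the anchors. Thus
$$F(g)\le2\int\sigma^Tg\,d\mu-\frac1n\int|g|^2d\mu=V_0-\frac1n\int|g-n\sigma|^2d\mu.$$
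By Proposition 1(ii), $V(W)=V_0$ if and only if $F(n\sigma)\ge V_0$. Since $F(n\sigma)=2V_0-n^2\sup_a\mathrm{var}_a\sigma$, this is (11). The statement about $\lambda^*$ follows from (8).

The right side of (11) is the average of the variances at the anchors. Under (11) each of them must equal it, and so $\psi_0$ maximizes $\phi\mapsto\mathrm{var}_{(i,\phi)}\sigma$ for each $i$.

Let $u_\phi(x,x')=p_{(i,\phi)}(x)p_{(i,\phi)}(x')$ and $H=\frac12|\sigma(x)-\sigma(x')|^2$. The function $u_\phi^{1/2}$ is continuously differentiable in $\phi$, and the Fisher information is continuous by Lemma 1(i). These two properties imply differentiability in quadratic mean (van der Vaart, 1998, Lemma 7.6). The score at $\psi_0$ is $s(x)+s(x')$.

By Assumption 3, $Hu_{\psi_0}^{1/2}$ is square integrable. Multiply the inequality $u_\phi\ge u_{\psi_0}+2u_{\psi_0}^{1/2}(u_\phi^{1/2}-u_{\psi_0}^{1/2})$ by $H$ and integrate. This gives
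$$\mathrm{var}_{(i,\phi)}\sigma\ge\mathrm{var}_{(i,\psi_0)}\sigma+(\phi-\psi_0)^TE_{(i,\psi_0)}(|\sigma|^2s)+o(|\phi-\psi_0|).$$
At a maximum the linear term must vanish. ∎
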